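# Linear Feedback for Piecewise Affine Networks under Arbitrary Switching: A Tight Square-Root-Logarithmic Gap to Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) of piecewise affine (PWA) networks commonly uses a linear terminal law and a quadratic terminal cost that are valid under arbitrary switching. We determine how much this choice can lose. Consider $M$ independently switching subsystems, each with at most $n$ states and $L$ linear modes, with full state measurement and no constraints. Amplify the differences between modes, with both signs, by a factor of order $\sqrt{nL\log(4M)/\varepsilon}$. Suppose that some controller, however nonlinear or centralized, still achieves the decay rate $e^{-\varepsilon}$. We prove that one linear matrix inequality of polynomial size then yields a stabilizing linear feedback for the original network, with the same access to the current modes. Exponentially weighted cost bounds transfer with a factor independent of $M$. For fixed $n\ge2$ and $L\ge 2$, the order of the amplification in $M$ and $\varepsilon$ is optimal. On grids with uniformly bounded data and cost, an amplification independent of $M$ suffices, and the terminal cost has a distributed representation.

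**Index Terms:** Piecewise affine systems, networked systems, model predictive control, switched systems, linear matrix inequalities (LMIs).

## I. Introduction

Networks of PWA subsystems describe large plants whose components change their dynamics locally, such as platoons of vehicles with gears. Stability guarantees for MPC of such plants usually rest on a terminal control law and a terminal cost [2], [3]. In the distributed scheme of Mallick, Dabiri, and De Schutter [1], the law is linear in each region. The cost is a quadratic function that decreases under every combination of the local modes that touch the origin.

Two concerns about this design are raised in [1]. It requires exponentially many LMIs, and a common quadratic function may be restrictive. Both lead to the same question. If a tractable search for a linear law and a quadratic cost fails, could a more elaborate controller have succeeded, and by how much?

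Nonlinear feedback is known to stabilize some uncertain linear systems that linear feedback cannot [4], [5]. The quantitative results known to us concern narrower comparisons.

- In stability analysis, quadratic Lyapunov functions lose at most the square root of the dimension, or of the number of matrices, in the decay rate [6], [7]. Here these factors are $\sqrt{nM}$ and $L^{M/2}$.
- The matrix cube theorem [8] compares a tractable LMI with quadratic stability.
- Semidefinite bounds with logarithmic tightness factors are known for quadratic maximization [9] and for operator norms [10]. The latter give controllers that are nearly optimal among linear ones.
- Scaled small-gain conditions are exact against time-varying perturbations with memory [11], which form a much larger class than mode switches.

This paper compares an LMI design with all controllers at once. Let $\rho_\kappa$ be the best decay rate that any controller achieves when the mode differences are amplified by $\kappa$. Let $\gamma^\star$ be the rate certified by the LMI for the original network. We prove

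$$
\gamma^\star\le\rho_\kappa\sqrt{1+\frac{\pi nL\mu_M}{\kappa^2}},\qquad \mu_M\le 2\ln(4M),\quad \mu_M\sim\ln M. \tag{1}
$$

No assumption is made on the graph or on the strength of the coupling. For scalar subsystems with two modes, the worst-case ratio $\gamma^\star/\rho_1$ is at most $(1+o(1))\sqrt{\pi\ln M}$, and a sequence of networks attains this value. The order $\ln M/\kappa^2$ in (1) cannot be improved by any other method of designing static linear feedback.

The benchmark throughout is control under arbitrary switching, which is what the LMIs in [1] certify. A controller that exploits one particular PWA partition may do better.

The LMI itself is of standard guaranteed-cost type [12], [13]; our contribution is the converse. Its proof uses Gaussian sampling of a semidefinite certificate, in the spirit of [8], [9]. It also uses Gaussian averages of norms and Gaussian rotations, both familiar from Banach space theory [14], [15]. The step that gives (1) is a rotation through an angle that depends on the sample.

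Section II introduces the model, and Section III proves the converse theorem. Section IV derives terminal ingredients for distributed MPC. Section V gives examples showing tightness, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\operatorname{col}$ for vertical stacking. Define

$$
\mu_M=\inf_{0<\sigma<1}\frac{\ln M-2\ln(1-\sigma)}{\sigma}.
$$

Taking $\sigma=1/2$ gives $\mu_M\le2\ln(4M)$. Taking $1-\sigma=1/(2+\ln M)$, and noting that $\mu_M\ge\ln M$, gives $\mu_M\sim\ln M$.

All Gaussian vectors are centered. If $X,X'$ are Gaussian and $f$ is convex, then

$$
\operatorname{Cov}X\preceq\operatorname{Cov}X'\quad\Longrightarrow\quad\mathbb Ef(X)\le\mathbb Ef(X'). \tag{2}
$$

To see this, add an independent Gaussian vector to $X$ and apply Jensen's inequality.

### B. Networks with Local Switching

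Subsystem $i\in\{1,\dots,M\}$ has state $x_i\in\mathbb R^{n_i}$, with $n_i\le n$, and dynamics

$$
x_i^+=A_i^{(l_i)}x+B_i^{(l_i)}u+G_iv,\qquad x=\operatorname{col}_i(x_i). \tag{3}
$$

The input $u$ is chosen before the modes $l_i$ are revealed, and the input $v$ afterwards. Either may be absent.

Near the origin, the networks in the stability analysis of [1] have this form, with modes determined by the local states. An input whose matrix is the same in all regions can be treated as $v$, and any other input as $u$.

Put $\xi=\operatorname{col}(x,u)$ and $G=\operatorname{col}_i(G_i)$. Choose a nominal matrix $H_0=\operatorname{col}_i(H_{0,i})$ and deviations $D_{i1},\dots,D_{iL}$ such that each mode $[A_i^{(l)}\ B_i^{(l)}]$ equals $H_{0,i}\pm D_{ik}$ for some $k$ and some sign. This is always possible with at most $L$ modes. For two modes, their midpoint allows $L=1$. Let $D=\operatorname{col}_{i,k}(D_{ik})$.

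For $\kappa>0$, the *amplified network* is

$$
x^+=H\xi+Gv,\qquad H\in\mathcal H_\kappa=\big\{\operatorname{col}_i(H_{0,i}+\kappa\delta_iD_{ik_i}) : \delta_i=\pm1,\ k_i\le L\big\}. \tag{4}
$$

The set $\mathcal H_1$ contains all mode combinations of (3). The stage cost is $\ell(\xi,v)=|C\xi|^2+|v|^2$, with $C$ square and invertible.

### C. Controllers and Decay Rates

A *controller* is any deterministic rule that chooses $u(t)$ from the current state and the entire past, and chooses $v(t)$ from these data and $H(t)$. No regularity or computability is required. Centralized min–max MPC with any horizon is an example.

**Definition 1.** Let $\beta>0$ and $P\succ0$. A *$(\beta,P)$-controller* for a finite set of matrices $\mathcal H$ is a controller for $x^+=H\xi+Gv$ such that

$$
\sum_{t\ge0}\beta^t\ell\big(\xi(t),v(t)\big)\le x(0)^\top Px(0)
$$

for every initial state and every sequence $H(t)\in\mathcal H$.

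A controller has *rate* $\rho$ if there is a constant $c$ such that $|\xi(t)|+|v(t)|\le c\rho^t|x(0)|$ along all closed-loop trajectories. Let $\rho_\kappa$ be the infimal rate over all controllers for $\mathcal H_\kappa$. Let $\rho_{\rm lin}$ be the infimal rate for $\mathcal H_1$ over the static linear laws $u=Kx$, $v=K'H\xi$.

## III. Linear Feedback versus Arbitrary Control

### A. A Single LMI

The variables are a symmetric matrix $Y$, a matrix $Z$, and symmetric $n_i\times n_i$ matrices $S_i$. Write $\Xi=\operatorname{col}(Y,Z)$, $S=\operatorname{diag}_i(S_i)$, and $\tilde S=\operatorname{diag}_i(I_L\otimes S_i)$. Consider

$$
\mathcal F(Y,Z,S)=
\begin{bmatrix}
Y&\Xi^\top H_0^\top&\Xi^\top D^\top&\Xi^\top C^\top\\
H_0\Xi&Y+GG^\top-S&0&0\\
D\Xi&0&\tilde S&0\\
C\Xi&0&0&I
\end{bmatrix}\succ0. \tag{5}
$$

This LMI has at most $(L+3)nM+\dim u$ rows.

**Proposition 1.** *If (5) holds, set $\Phi=Y^{-1}$ and*

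$$
u=ZY^{-1}x,\qquad v=-G^\top(Y+GG^\top)^{-1}H\xi. \tag{6}
$$

*Then, for all $x$ and all $H\in\mathcal H_1$,*

$$
(x^+)^\top\Phi x^++\ell(\xi,v)\le x^\top\Phi x. \tag{7}
$$

*Proof.* Write $H\xi=H_0\xi+w$. Substitution of (6) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
(x^+)^\top\Phi x^++|v|^2&=(H\xi)^\top(Y+GG^\top)^{-1}H\xi\\
&\le(H_0\xi)^\top(Y+GG^\top-S)^{-1}H_0\xi+w^\top S^{-1}w.
\end{aligned}
$$

Each $w_i$ equals some $\pm D_{ik}\xi$, so the last term is at most $(D\xi)^\top\tilde S^{-1}D\xi$. Since $\xi=\Xi Y^{-1}x$, the Schur complement of (5), evaluated at $Y^{-1}x$, gives (7). ∎

### B. The Value Function

We first replace an arbitrary controller by a convex function.

**Lemma 1.** *Suppose that $\mathcal H$ has a $(\beta,P)$-controller. There is a squared norm $J$, with $J(x)\le x^\top Px$, that has the following property. For every $x$ there is a $u$ such that, for every $H\in\operatorname{conv}\mathcal H$, some $v$ satisfies*

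$$
\ell(\xi,v)+\beta J(H\xi+Gv)\le J(x). \tag{8}
$$

*Consequently, every finite subset of $\operatorname{conv}\mathcal H$ has a $(\beta,P)$-controller.*

*Proof.* Set $J_0=0$ and

$$
J_{T+1}(x)=\min_u\max_{H\in\mathcal H}\min_v\big[\ell(\xi,v)+\beta J_T(H\xi+Gv)\big].
$$

The minima exist by coercivity. By induction, $J_T$ is convex, even, homogeneous of degree two, and nondecreasing in $T$. Moreover, $J_1$ is positive definite.

Choosing a maximizing $H$ at each step forces any controller to pay at least $J_T(x)$ in $T$ steps. Thus $J_T(x)\le x^\top Px$, and $J=\lim_TJ_T$ is a squared norm.

For fixed $x$, the minimizing inputs are bounded uniformly in $T$. Take a subsequence along which $u$ and the finitely many $v$'s converge. The limits satisfy (8) with any fixed $J_{T_0}$ on the left. Letting $T_0\to\infty$ proves (8) on $\mathcal H$. Convex combinations of the pairs $(H,v)$ extend it to $\operatorname{conv}\mathcal H$.

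The last claim follows by multiplying (8) by $\beta^t$ and summing. ∎

### C. A Gaussian Rotation

For the rest of this section, let

$$
\theta=1+\pi nL\mu_M/\kappa^2 .
$$

**Lemma 2.** *Let $g,\tilde g$ be independent standard Gaussian vectors. Let $y=\operatorname{col}_i(y_i)$ and $q=\operatorname{col}_{i,k}(q_{ik})$ be linear functions of $g$ such that*

$$
\sum_k\operatorname{Cov}q_{ik}=\operatorname{Cov}y_i\quad\text{for all }i. \tag{9}
$$

*Let $\tilde y$ be the same function of $\tilde g$ as $y$ is of $g$. There is a random variable $\tau\ge0$ with the following properties.*

1. *For every square-integrable $\xi=\xi(g)$ there is a random $w$, with $w_i\in\{\pm\kappa D_{ik}\xi:k\le L\}$, such that $\mathbb E[q^\top D\xi]\le\mathbb E[\tau\tilde y^\top w]$.*
2. *For every seminorm $f$ and either sign, $\mathbb Ef(y\pm\tau\tilde y)^2\le\theta\,\mathbb Ef(y)^2$.*

*In $\theta$, the number $M$ may be replaced by any positive integer bound on the number of subsystems with a nonzero deviation.*

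*Proof.* Let $W_i=\operatorname{Cov}y_i$. By (9), each $q_{ik}$ lies in the range of $W_i$. Hence $q_{ik}=W_i^{1/2}e_{ik}$, where $e_{ik}=(W_i^{1/2})^\dagger q_{ik}$. Write $\operatorname{col}_k(e_{ik})=T_ig$. Then (9) gives

$$
\operatorname{tr}T_i^\top T_i=\operatorname{rank}W_i\le n.
$$

Define

$$
Q_i=|T_ig|^2+|T_i\tilde g|^2,\qquad \tau^2=\frac{\pi L}{2\kappa^2}\max_iQ_i,
$$

where the maximum is over subsystems with a nonzero deviation. If there are none, take $\tau=0$.

*Property 1.* For each $i$, choose $z_i$ among the vectors $D_{ik}\xi$ to maximize $|W_i^{1/2}z_i|$. Then

$$
q^\top D\xi\le\sqrt L\sum_i|T_ig|\,|W_i^{1/2}z_i|. \tag{10}
$$

Take $w_i=\pm\kappa z_i$, with the sign of $\tilde y_i^\top z_i$. This gives

$$
\tau\tilde y^\top w\ge\sqrt{\pi L/2}\sum_i|T_ig|\,|\tilde y_i^\top z_i|.
$$

Given $g$, the mean of $|\tilde y_i^\top z_i|$ is $\sqrt{2/\pi}\,|W_i^{1/2}z_i|$. Comparison with (10) proves the claim.

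*Property 2.* Let

$$
R_\alpha(g,\tilde g)=(g\cos\alpha+\tilde g\sin\alpha,\ -g\sin\alpha+\tilde g\cos\alpha).
$$

Each $Q_i$, and hence $\tau$, is invariant under all $R_\alpha$.

The rotation through the sample-dependent angle $\alpha=\pm\arctan\tau$ therefore preserves the Gaussian law. Indeed, first apply $R_\varphi$ with an independent uniform angle $\varphi$. This changes neither the law nor $\alpha$. Given $(g,\tilde g)$, the total angle $\alpha+\varphi$ is again uniform.

Since $y\pm\tau\tilde y=\sqrt{1+\tau^2}\,(y\cos\alpha+\tilde y\sin\alpha)$, we obtain

$$
\mathbb Ef(y\pm\tau\tilde y)^2=\mathbb E\big[(1+\tau^2)f(y)^2\big]. \tag{11}
$$

We may assume $\mathbb Ef(y)^2>0$. Let $\mathbb E_f$ denote expectation under the density $f(y)^2/\mathbb Ef(y)^2$.

Fix $\sigma\in(0,1)$ and put $U_i=I-(\sigma/n)T_i^\top T_i$. The trace bound gives $U_i\succeq(1-\sigma)I$ and $\det U_i\ge1-\sigma$. Multiplying the density of $(g,\tilde g)$ by $e^{\sigma Q_i/(2n)}$ produces $(\det U_i)^{-1}$ times the density of two independent Gaussian vectors with covariance $U_i^{-1}$. By (2),

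$$
\mathbb E_f\,e^{\sigma Q_i/(2n)}\le(1-\sigma)^{-2}.
$$

Summing over $i$ and using Jensen's inequality yields

$$
\frac{\sigma}{2n}\,\mathbb E_f\max_iQ_i\le\ln M-2\ln(1-\sigma).
$$

Thus $\mathbb E_f\tau^2\le\pi nL\mu_M/\kappa^2$, and (11) completes the proof. ∎

### D. The Converse Theorem

**Theorem 1.** *Suppose that $\mathcal H_\kappa$ has a $(\beta,P)$-controller with $\beta>\theta$. For every*

$$
0<\eta<1/\theta-1/\beta,
$$

*the LMI (5) has a solution with $Y\succ\eta P^{-1}$. Under every switching sequence in $\mathcal H_1$, the linear law (6) then satisfies*

$$
\sum_{t\ge0}\ell\big(\xi(t),v(t)\big)\le x(0)^\top\Phi x(0)\le\eta^{-1}x(0)^\top Px(0).
$$

*The number $M$ may be replaced as in Lemma 2.*

*Proof.* The cost bound follows from (7), so only feasibility needs proof. Suppose that no solution exists.

*Step 1: a Gaussian certificate.* The affine family $(\mathcal F(Y,Z,S),\,Y-\eta P^{-1})$ misses the open cone of positive definite pairs. By separation, there are $\Omega,\Omega_0\succeq0$, not both zero, such that

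$$
\operatorname{tr}\big(\Omega\mathcal F(Y,Z,S)\big)+\operatorname{tr}\big(\Omega_0(Y-\eta P^{-1})\big)\le0 \tag{12}
$$

for all values of the variables. Let $(p,y,q,r)$ be a linear function of $g$ with covariance $\Omega$. Set

$$
h=H_0^\top y+D^\top q+C^\top r=\operatorname{col}(h_x,h_u).
$$

The first trace in (12) equals

$$
\mathbb E\big[p^\top Yp+2h_x^\top Yp+2h_u^\top Zp+y^\top(Y+GG^\top-S)y+q^\top\tilde Sq+|r|^2\big].
$$

The coefficient of each free variable in (12) must vanish. For $S_i$, this is (9). For $Z$, it is $\mathbb E[h_up^\top]=0$, and hence $\mathbb E[h_u\mid p]=0$. For $Y$, with $\hat h=\mathbb E[h_x\mid p]$, it reads

$$
\operatorname{Cov}\hat h=\operatorname{Cov}(\hat h+p)+\operatorname{Cov}y+\Omega_0. \tag{13}
$$

The constant term gives

$$
\mathbb E|r|^2+\mathbb E|G^\top y|^2\le\eta\operatorname{tr}(\Omega_0P^{-1}). \tag{14}
$$

*Step 2: choice of a state.* Take $J$ from Lemma 1 and define

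$$
J^*(y)=\max_x\big(2y^\top x-J(x)\big).
$$

This is the squared dual norm, and $J^*(y)\ge y^\top P^{-1}y$. Put $a=\mathbb EJ^*(\hat h)$. By (2) and (13),

$$
\mathbb EJ^*(y)\le a,\qquad\operatorname{tr}(\Omega_0P^{-1})\le a. \tag{15}
$$

Let $x$ attain the maximum in $J^*(\hat h)$, and let $u$ be an input supplied by Lemma 1. The admissible pairs form a correspondence with closed graph, compact values, and linear growth in $p$. We can therefore choose $\xi=\operatorname{col}(x,u)$ as a measurable function of $p$ with all moments finite. Conditioning on $p$ gives

$$
a=\mathbb E\big[2h^\top\xi-J(x)\big]=\mathbb E\big[2y^\top H_0\xi+2q^\top D\xi+2r^\top C\xi-J(x)\big].
$$

*Step 3: choice of the modes.* Take $\tau$ and $w$ from Lemma 2, and put $y_\pm=y\pm\tau\tilde y$. Property 1 gives

$$
a\le\mathbb E\Big[\sum_\pm y_\pm^\top(H_0\xi\pm w)+2r^\top C\xi-J(x)\Big]. \tag{16}
$$

Both vectors $H_0\xi\pm w$ have the form $H\xi$ with $H\in\mathcal H_\kappa$. By (8), there are inputs $v_\pm$ and successors $x_\pm=H_0\xi\pm w+Gv_\pm$ with

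$$
J(x)\ge|C\xi|^2+\tfrac12\sum_\pm\big(|v_\pm|^2+\beta J(x_\pm)\big).
$$

The integrand in (16) is thus at most

$$
\begin{aligned}
&|r|^2+\tfrac12\sum_\pm\big(2y_\pm^\top x_\pm-\beta J(x_\pm)-2y_\pm^\top Gv_\pm-|v_\pm|^2\big)\\
&\qquad\le|r|^2+\tfrac12\sum_\pm\big(\beta^{-1}J^*(y_\pm)+|G^\top y_\pm|^2\big).
\end{aligned}
$$

Property 2, (14), and (15) now yield

$$
a\le\theta\big(\mathbb E|r|^2+\mathbb E|G^\top y|^2+\beta^{-1}\mathbb EJ^*(y)\big)\le\theta(\eta+\beta^{-1})\,a .
$$

Since $\theta(\eta+\beta^{-1})<1$, we have $a=0$, so $\hat h=0$. Equation (13) forces $p=0$, $y=0$, and $\Omega_0=0$. Equations (9) and (14) then force $q=0$ and $r=0$. Hence $\Omega=0$ as well, a contradiction. ∎

For example, let $\beta=1+\varepsilon$ with $0<\varepsilon\le1$. If $\kappa^2\ge4\pi nL\ln(4M)/\varepsilon$, then $\theta\le1+\varepsilon/2$, and we may take $\eta=\varepsilon/7$.

Let $\gamma^\star$ be the infimum of those $\gamma>0$ for which (5) is feasible with $(H_0,D)$ replaced by $(H_0/\gamma,D/\gamma)$.

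**Corollary 1.** *For every $\kappa>0$,*

$$
\rho_1\le\rho_{\rm lin}\le\gamma^\star\le\rho_\kappa\sqrt{1+\pi nL\mu_M/\kappa^2}.
$$

*In particular, (5) is feasible if $\rho_\kappa\le e^{-\varepsilon}$ for some $\varepsilon>0$ and $\kappa^2\ge\pi nL\ln(4M)/\varepsilon$.*

*Proof.* The substitution $\xi(t)\mapsto\gamma^{-t}\xi(t)$, $v(t)\mapsto\gamma^{-t-1}v(t)$ shows that dividing $(H_0,D)$ by $\gamma$ divides all rates by $\gamma$. Proposition 1 therefore gives $\rho_{\rm lin}\le\gamma^\star$.

If $\gamma>\sqrt\theta\rho_\kappa$, choose $\rho>\rho_\kappa$ and $\beta$ with $\theta<\beta<(\gamma/\rho)^2$. The scaled network has a controller of rate $\rho/\gamma$. This is a $(\beta,P)$-controller for some $P$, so Theorem 1 applies.

For the last claim, take $\gamma=1$ and note that $\theta\le1+2\varepsilon<e^{2\varepsilon}$. ∎

*Remark 1.* There is also a bound that involves only the original network (3), whose optimal rate we denote by $\rho$. Suppose that each subsystem has at most $L$ modes. Take their mean as the nominal row and their differences from it as the deviations. These differences sum to zero, so $\mathcal H_{1/L}$ lies in the convex hull of the original mode combinations. Lemma 1 and the preceding proof give

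$$
\rho\le\gamma^\star\le\rho\sqrt{1+\pi nL^3\mu_M}.
$$

## IV. Terminal Ingredients for Distributed MPC

Theorem 1 may produce dense matrices. For grid-like networks, we now make $Y$ and $Z$ sparse and remove the dependence on $M$. We glue solutions with a partition of unity, as in the IMS localization formula [16]. For linear-quadratic networks without switching, near-optimality of localized control is proved in [17].

### A. Assumptions

Assign each input coordinate to a subsystem, and partition the rows of $C$ in the same way as $\xi$.

**Assumption 1.** The matrices $H_0,D,G,C$ have nonzero blocks only between equal or adjacent vertices of an undirected graph of degree at most $\Delta-1$. Their norms, and that of $C^{-1}$, are at most $B$, where $B\ge1$.

**Assumption 2.** There are finitely many real functions $\chi_\alpha$ on the subsystems, each supported on a *patch* of at most $M_0$ subsystems, such that

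$$
\sum_\alpha\chi_\alpha(i)^2=1\ \text{ for all }i,\qquad\sum_\alpha\big(\chi_\alpha(i)-\chi_\alpha(j)\big)^2\le\omega^2\ \text{ for adjacent }i,j.
$$

For a subgraph of the grid $\mathbb Z^m$, take $R^{-m/2}$ times the indicators of all translates of a cube with $R$ points per side. Assumption 2 then holds with $M_0=R^m$ and $\omega^2=2/R$.

### B. A Size-Independent Converse

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal H_\kappa$ have a $(\beta,\Gamma I)$-controller. Suppose that*

$$
0<\eta<\frac1{1+\pi nL\mu_{M_0}/\kappa^2}-\frac1\beta,\qquad\omega<\frac{\min\{1,(\eta/(B\Gamma))^2\}}{1500\,\Delta B^5}.
$$

*Then (5) has a solution with $Y\succeq\eta I/(2\Gamma)$, $Y=\sum_\alpha Y_\alpha$, and $Z=\sum_\alpha Z_\alpha$. Here $Y_\alpha\succeq0$, and both $Y_\alpha$ and $Z_\alpha$ are supported on patch $\alpha$.*

*Proof. Step 1: one patch.* Set the deviations outside patch $\alpha$ to zero, and call the resulting LMI matrix $\mathcal F^\alpha$. The amplified matrices of this network lie in $\operatorname{conv}\mathcal H_\kappa$. Lemma 1 and Theorem 1, with $M_0$ in place of $M$, give a solution with $Y\succ\eta I/\Gamma$.

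Since $Y\succeq\Xi^\top C^\top C\Xi$, we have $\|\Xi\|^2\le B^2\|Y\|\le B^2\|\Xi\|$. Thus $\|\Xi\|\le B^2$.

*Step 2: a uniform margin.* Completing the square in $r$ shows that the quadratic form of $\mathcal F^\alpha$ at $(p,y,q,r)$ is at least $|C\Xi p+r|^2$. After all variables are halved, the form is at least

$$
\tfrac12|C\Xi p+r|^2+\tfrac12|r|^2\ge c\,(|p|^2+|r|^2),\qquad c=\tfrac16\min\{1,(\eta/(B\Gamma))^2\},
$$

where $\Xi$ is the matrix before halving.

Now add $2sI$ to $Y$ and $sI$ to $S$, with $s=c/(25B^2)$. The form changes by at least

$$
s|y|^2+s|q|^2-4sB|p|\,(|y|+|q|+|r|).
$$

Use $4B|p||y|\le|y|^2/2+8B^2|p|^2$, and likewise for $q$ and $r$. The modified variables $(Y^\alpha,Z^\alpha,S^\alpha)$ then satisfy

$$
\mathcal F^\alpha\succeq sI/2,\qquad Y^\alpha\succeq\eta I/(2\Gamma),\qquad\|\Xi^\alpha\|\le B^2.
$$

*Step 3: gluing.* Regard $\chi_\alpha$ as a diagonal multiplication operator, and define

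$$
Y=\sum_\alpha\chi_\alpha Y^\alpha\chi_\alpha,\qquad Z=\sum_\alpha\chi_\alpha Z^\alpha\chi_\alpha,\qquad S=\sum_\alpha\chi_\alpha S^\alpha\chi_\alpha .
$$

These matrices have the claimed structure and lower bound.

The map $Vx=\operatorname{col}_\alpha(\chi_\alpha x)$ is an isometry. Let $A$ be one of $H_0,D,G,C$ or its transpose. Grouped by subsystem, the matrix $(I\otimes A)V-VA$ has at most $\Delta$ nonzero blocks in each row and column. Each has norm at most $B\omega$, so

$$
\|(I\otimes A)V-VA\|\le\Delta B\omega .
$$

Compare $\mathcal F(Y,Z,S)$ with $\sum_\alpha\chi_\alpha\mathcal F^\alpha\chi_\alpha\succeq sI/2$. The rows of $D$ removed in Step 1 are annihilated by $\chi_\alpha$. Hence the off-diagonal blocks differ by

$$
\big(AV^\top-V^\top(I\otimes A)\big)\operatorname{diag}_\alpha(\Xi^\alpha)V,\qquad A\in\{H_0,D,C\},
$$

each of norm at most $\Delta B^3\omega$. The only diagonal difference is $GG^\top-V^\top(I\otimes GG^\top)V$, of norm at most $2\Delta B^2\omega$. The total error is at most $5\Delta B^3\omega<s/2$, which proves (5). ∎

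On $\mathbb Z^m$, take $\beta=1+\varepsilon\le2$ and $\eta=\varepsilon/7$. A patch width $R$ polynomial in $m,B,\Gamma,1/\varepsilon$ then suffices, together with

$$
\kappa^2\ge4\pi nL\ln(4R^m)/\varepsilon.
$$

Neither depends on $M$. The constants have not been optimized.

Although $\Phi=Y^{-1}$ need not be sparse, an auxiliary vector $p$ gives

$$
x=\sum_\alpha Y_\alpha p,\qquad x^\top\Phi x=\sum_\alpha p^\top Y_\alpha p,\qquad u=\sum_\alpha Z_\alpha p .
$$

These are local linear constraints and local convex costs, as required by distributed optimization methods. Computing $v$ requires one further sparse linear system.

### C. Closed-Loop Cost

**Corollary 2.** *Consider an unconstrained PWA network, with any partition, whose mode combinations are linear and belong to $\mathcal H_1$. Under the hypotheses of Theorem 1, use the terminal cost $x^\top\Phi x$ in an MPC scheme with any horizon. Suppose that the first plan costs no more than the rollout of (6). Suppose also that each later plan costs no more than the shifted previous plan completed by (6). Then the closed-loop cost is at most $\eta^{-1}x(0)^\top Px(0)$. Under the hypotheses of Theorem 2, the corresponding bound is $2\Gamma|x(0)|^2/\eta$.*

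*Proof.* We follow the suboptimal MPC argument of [18]. Let $V_t$ be the cost of the plan at time $t$. By (7), $V_0\le x(0)^\top\Phi x(0)$ and $V_{t+1}\le V_t-\ell(\xi(t),v(t))$. Summing over $t$ proves the claim. ∎

A comparison with the shifted plan is already part of the stabilizing algorithm in [1]. The bound holds however poor the local minima returned by the solver may be.

*Remark 2.* Suppose instead that constraints are present with the origin in their interior, or that only the modes touching the origin are linear. Then (7) holds on a sufficiently small sublevel set of $x^\top\Phi x$, which is an admissible invariant terminal set. We do not claim the block-diagonal costs or product terminal sets assumed in [1].

## V. Illustrative Examples

The following examples show that the losses in Corollary 1 do occur. Each has two modes per subsystem, $L=1$, and $G=0$. They use dense coupling and inputs shared between subsystems.

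**Theorem 3.**

1. *For every $d\ge1$ there is a network of $M=d2^d$ scalar subsystems with $\rho_\kappa\le\kappa$ for all $\kappa$. For $\mathcal H_1$, every linear controller $u(t)=\sum_{t'\le t}K(t,t')x(t')$ has rate at least $\sqrt{d/3}$.*
2. *There is a sequence of networks of scalar subsystems, with $M\to\infty$, for which $\gamma^\star/\rho_1\sim\sqrt{\pi\ln M}$.*
3. *For every $d\ge1$ and every sufficiently large $\kappa$, depending on $d$, there is a network of $M=d2^{d+1}$ two-dimensional subsystems with $\rho_{\rm lin}>0$ and*
$$
\rho_{\rm lin}\ge\rho_\kappa\exp\Big(\frac{\ln M}{1500\,\kappa^2}\Big).
$$

Rescale the network in part 3 so that $\rho_{\rm lin}=1$. No static linear feedback then stabilizes it exponentially. Yet nonlinear control attains $\rho_\kappa\le e^{-\varepsilon}$ at the amplification $\kappa=\sqrt{\ln M/(1500\varepsilon)}$. Thus the joint order $\sqrt{\log M/\varepsilon}$ is necessary.

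In each example the controller chooses a vector $z$ subject to $\mathcal Az=\mathcal Bx$, where $\mathcal A$ is surjective. This fits (3) through $z=\mathcal A^\dagger\mathcal Bx+\mathcal Nu$, where the columns of $\mathcal N$ form a basis of $\ker\mathcal A$.

We also use the following consequence of Hölder's inequality:

$$
\mathbb E|\zeta|\ge(\mathbb E|\zeta|^2)^{3/2}(\mathbb E|\zeta|^4)^{-1/2}.
$$

For $\zeta=b^\top\delta$, it gives the lower bound $|b|/\sqrt3$ when the $\delta_k$ are independent uniform signs. It gives $|b|/\sqrt2$ when they are independent uniform complex phases.

### A. The Dependence on Network Size

*Proof of part 1.* This is a dynamic version of the classical $\sqrt d$ growth of projection constants [19].

Index the subsystems by $s\in\{\pm1\}^d$ and $k\le d$. Define $X\in\mathbb R^d$, the constraint on $z$, and the dynamics by

$$
X_k=\sum_sx_{sk},\qquad\sum_sz_s\,s=X,\qquad x_{sk}^+=\pm z_s .
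$$

The cube is the convex hull of its vertices, so the controller can choose $\|z\|_1=\|X\|_\infty$. In the amplified network, $\|X^+\|_\infty\le\kappa\|X\|_\infty$. Hence $\rho_\kappa\le\kappa$.

Now fix a linear controller and a history up to time $t$. For $\delta\in\{\pm1\}^d$, select the modes so that $x_{sk}(t+1)=|z_s(t)|\delta_k$. Then $z_s(t+1)=c_s+b_s^\top\delta$, with $c_s,b_s$ independent of $\delta$.

The constraint implies $\sum_ss\,b_s^\top=\|z(t)\|_1I$. Taking traces gives $\sum_s|b_s|\ge\sqrt d\,\|z(t)\|_1$. For uniform $\delta$, symmetry yields

$$
\mathbb E\|z(t+1)\|_1\ge\sum_s\mathbb E|b_s^\top\delta|\ge\sqrt{d/3}\,\|z(t)\|_1 .
$$

Some $\delta$ achieves this growth at each step. Starting from $X\ne0$ proves the claim. ∎

### B. The Sharp Constant

*Proof of part 2.* Let $N_1=\lceil e^{\sqrt d}\rceil$ and $N_2=d^2$. As $d\to\infty$, there are vectors $a_1,\dots,a_{N_1},e_1,\dots,e_{N_2}\in\mathbb R^d$, all of norm $(1+o(1))\sqrt d$, such that every unit vector $y$ satisfies

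$$
\max_sa_s^\top y\ge(1-o(1))\sqrt{2\ln N_1},\qquad\frac1{N_2}\sum_k|e_k^\top y|\le\sqrt{2/\pi}+o(1). \tag{17}
$$

To obtain them, draw independent standard Gaussian vectors and first replace each $o(1)$ by a fixed small tolerance $\zeta>0$. The norm conditions fail with probability at most $2(N_1+N_2)e^{-c\zeta^2d}$, for an absolute constant $c>0$. For fixed $y$ and large $d$, the two inequalities fail with probabilities at most $\exp(-N_1^\zeta)$ and $\exp(-N_2\zeta^2/2)$.

Take a union bound over a $1/d$-net of the sphere with at most $(3d)^d$ points. Passing from the net to the sphere introduces an error $O(d^{-1/2})$. Letting $\zeta\to0$ slowly gives (17).

Consider the $M=N_1N_2$ subsystems

$$
X=\frac1{N_2}\sum_{s,k}x_{sk}e_k,\qquad\sum_sz_sa_s=X,\qquad x_{sk}^+=\pm z_s .
$$

The first inequality in (17) allows the controller to choose $\|z\|_1\le(1+o(1))|X|/\sqrt{2\ln N_1}$. The second gives $|X^+|\le(\sqrt{2/\pi}+o(1))\|z\|_1$. Since $\ln M\sim\ln N_1$,

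$$
\rho_1\le(1+o(1))/\sqrt{\pi\ln M}.
$$

Suppose that the LMI is feasible at scale $\gamma$. Then $Y\succ S$, and its Schur complement gives, under (6),

$$
\sum_{s,k}z_s^2/S_{sk}\le\gamma^2\sum_{s,k}x_{sk}^2/S_{sk}.
$$

For $y\in\mathbb R^d$, take $x_{sk}=S_{sk}e_k^\top y$ and put $b=\sum_{s,k}S_{sk}(e_k^\top y)^2$. Then

$$
b=N_2\,y^\top X=\sum_{s,k}(a_s^\top y)z_s\le\gamma\sqrt b\,\Big(\sum_{s,k}S_{sk}(a_s^\top y)^2\Big)^{1/2}.
$$

Thus $b\le\gamma^2\sum_{s,k}S_{sk}(a_s^\top y)^2$. Summing over an orthonormal basis of vectors $y$ yields

$$
\gamma\ge\frac{\min_k|e_k|}{\max_s|a_s|}=1-o(1).
$$

Corollary 1 supplies the matching upper bound on $\gamma^\star/\rho_1$. ∎

### C. Slow Dynamics

*Proof of part 3.* Identify $\mathbb R^2$ with $\mathbb C$. Index the subsystems by $s\in\{\pm1\}^d$, $k\le d$, and $j\in\{1,2\}$, and put $X_k=\sum_{s,j}x_{skj}$.

Choose unit complex numbers $\lambda_k$ whose arguments, together with $\pi$, are rationally independent. For a small $a>0$, let

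$$
x_{skj}^+=\lambda_k\big(2^{-d-1}X_k\pm\mathrm i\,a\,z_{skj}\big),\qquad\sum_s(z_{sk1}-\mathrm i\,z_{sk2})\,s=\bar X\quad\text{for every }k. \tag{18}
$$

*Step 1: a nonlinear controller.* Decompose the real and imaginary parts of $\bar X$ as in part 1. This gives $\bar X=\sum_s\zeta_ss$ with $\|\zeta\|_1\le2\|X\|_\infty$.

Write $X_k=|X_k|\phi_k$ with $|\phi_k|=1$, and $\zeta_s/\phi_k=c_{sk1}-\mathrm i\,c_{sk2}$ with real $c_{skj}$. The choice $z_{skj}=c_{skj}\phi_k$ satisfies (18).

The switching terms are then orthogonal to $X_k$ before multiplication by $\lambda_k$. In the amplified network their sum has modulus at most $2\sqrt2\,\kappa a\|X\|_\infty$. Therefore

$$
\rho_\kappa\le\sqrt{1+8\kappa^2a^2}\le e^{4\kappa^2a^2}. \tag{19}
$$

*Step 2: linear feedback cannot maintain this orthogonality.* Fix $u=Kx$. Products of convex combinations of the closed-loop matrices are convex combinations of their products. We may therefore replace the signs in (18) by numbers $\delta_{skj}\in[-1,1]$ without changing the rate.

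Call a state *balanced* if $x_{skj}=2^{-d-1}X_k$. A step with $\delta=0$ produces a balanced state. On balanced states, $z$ is a real-linear function of $X$, say

$$
z_{skj}=\alpha_{skj}^\top X+b_{skj}^\top\bar X.
$$

By (18), $\sum_ss\,(b_{sk1}-\mathrm i\,b_{sk2})^\top=I$. Taking traces gives

$$
\sum_{s,j}|b_{skj}|\ge\sqrt d\quad\text{for every }k. \tag{20}
$$

For fixed $k$, consider the finite-dimensional real vector space of functions

$$
\psi(X)=\operatorname{Im}\frac{\alpha^\top X+b^\top\bar X}{X_k}
$$

near the torus $\mathbb T^d=\{X:|X_1|=\dots=|X_d|=1\}$. Multiplying $X$ by a common phase leaves the first term unchanged and rotates the second. Averaging over that phase, and then over the torus, gives

$$
\int_{\mathbb T^d}|\psi|\ge\frac2\pi\int_{\mathbb T^d}|b^\top\bar X|\ge\frac{\sqrt2}{\pi}|b|.
$$

This integral is a norm on the space. Indeed, if it vanishes, then $b=0$ and $\alpha$ is a real multiple of the $k$th unit vector, so $\psi\equiv0$. Its unit sphere is therefore a compact equicontinuous family near the torus.

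Let $\Lambda=\operatorname{diag}_k(\lambda_k^2)$. By Weyl's equidistribution theorem, averages of a continuous function along orbits of $\Lambda$ converge to its integral, uniformly in the starting point. Since $\sqrt2/\pi>1/3$, compactness gives $T$ and $\nu>0$, depending only on $d$, such that

$$
\sum_{t<T}|\psi(X(t))|\ge T|b|/3 \tag{21}
$$

for all $k$ and $\psi$, whenever $X(0)\in\mathbb T^d$ and $\|X(t)-\Lambda^tX(0)\|_\infty\le\nu$ for $t<T$.

*Step 3: a growing trajectory.* Set $r^2=1+2aT\sqrt d/3$, and start from a balanced state with $X\in\mathbb T^d$. Let $\psi_{skj}=\operatorname{Im}(z_{skj}/X_k)$. Alternate between steps with

$$
\delta_{skj}=-\vartheta_k\operatorname{sign}\psi_{skj}(X),\qquad\vartheta_k\in[0,1],
$$

and steps with $\delta=0$. Each pair of steps acts by

$$
X_k\mapsto\lambda_k^2X_k(1+\vartheta_km_k),\qquad\operatorname{Re}m_k=a\sum_{s,j}|\psi_{skj}(X)|\ge0,
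$$

where $m_k$ does not depend on $\vartheta_k$. Choose the largest $\vartheta_k$ that keeps $|X_k|\le r$.

The moduli never decrease, and $|\vartheta_km_k|^2\le r^2-1$. Thus (21), with $t$ counting pairs of steps, applies whenever $a$ is below a threshold depending only on $d$. In particular, the threshold does not depend on $K$.

If $|X_k|<r$ after $T$ pairs, then $\vartheta_k=1$ throughout. But (20) and (21) then give

$$
|X_k|^2\ge1+2\sum_{t<T}\operatorname{Re}m_k(t)\ge r^2,
$$

a contradiction. After $2T$ steps the state is therefore balanced, with $X\in r\mathbb T^d$. Repeating the construction by homogeneity shows that, for sufficiently small $a$,

$$
\rho_{\rm lin}\ge r^{1/(2T)}\ge e^{a\sqrt d/8}.
$$

Take $a=\sqrt d/(64\kappa^2)$, which is small enough for large $\kappa$. Together with (19), this gives $\rho_{\rm lin}\ge\rho_\kappa e^{d/(1024\kappa^2)}$. Finally, $M\le4^d$ proves the claim. ∎

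## VI. Conclusions

For networks with independent arbitrary switching, failure of one LMI of polynomial size limits what any controller can achieve. At decay rate $e^{-\varepsilon}$, and for subsystems of fixed size, nonlinear control can tolerate mode differences larger than those tolerated by stabilizing static linear feedback by a factor of order at most $\sqrt{\log M/\varepsilon}$. This order is attained. On grids with bounded data and cost, the dependence on $M$ disappears and the terminal cost has a local representation.

Open questions include corresponding bounds for constrained regions of attraction, and for inputs that both observe the current mode and enter through mode-dependent matrices.
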